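# Sharp Bias of Random Projections with Asymmetric Lloyd-Max Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cosine similarity $\rho$ can be estimated from Gaussian random projections that are stored with different numbers of bits. For Lloyd-Max quantizers, Li and Li (2019) bounded the nonlinear part of the bias by the geometric mean of the two distortions. We show that the smaller distortion alone controls it, for all bit widths and all $\rho$, with a constant that is attained. We then find its exact asymptotics for every fixed $\rho\in(-1,1)$. There is a phase transition at $|\rho|=1/2$. Below this value, the nonlinear bias is asymptotically $\rho[(1-4\rho^2)^{-3/2}-1]$ times the product of the distortions. Above it, the outermost cells dominate, and the decay exponent varies with $\rho$.

## 1 Introduction

Random projections followed by scalar quantization give compact sketches for estimating inner products. Since the projected values are Gaussian, the Lloyd-Max (LM) quantizer is a natural choice [8, 14]. Li and Slawski [8] analyzed the case in which both vectors use the same quantizer. Li and Li [7] treated the asymmetric case, with $b_1\le b_2$ bits and distortions $D_{b_1}\ge D_{b_2}$.

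The bias of the resulting estimator has a linear part, which rescaling removes, and a nonlinear remainder. The main bias theorem of [7] bounds the remainder by a quantity of order $\sqrt{D_{b_1}D_{b_2}}$. This leaves two questions.

- **Unequal precision.** If a coarse database is compared with a finely quantized query, does the remainder decay as fast as the distortion of the query?
- **High precision.** If both sides use many bits, how large is the remainder?

**Our contributions.** We answer both questions.

- In Section 3, we bound the remainder by $(1-D_{b_1})D_{b_2}|\rho|$. Equality holds at $\rho=\pm1$ whenever $b_1=1$ or $b_1=b_2$. For $|\rho|<1/2$, we also give an explicit bound of order $D_{b_1}D_{b_2}$.
- In Section 4, we determine the remainder up to a factor $1+o(1)$ for every fixed $0<|\rho|<1$, with no restriction on the relative growth of $b_1\le b_2$.

The proofs are in Appendices A and B.

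## 2 Preliminaries

**Random projections.** Two unit vectors with inner product $\rho$ yield $k$ independent copies $(x_i,y_i)$ of a standard bivariate normal pair $(x,y)$ with correlation $\rho$. We write $\phi,\Phi$ for the standard normal density and distribution function, $\phi_\sigma$ for the $N(0,\sigma^2)$ density, and $\psi=\phi_{\sqrt3}$.

**Lloyd-Max quantization.** The quantizer $Q_b$ minimizes $\mathbb E(x-Q(x))^2$ over functions with $2^b$ values, and $D_b$ is the minimum. It is unique [12], hence odd, and $D_b\sim\frac{\sqrt3\pi}{2}4^{-b}$ [5].

Put $n=2^{b-1}$. The nonnegative borders are $0=t_0<\dots<t_{n-1}=:T_b<t_n=\infty$, and $\mu_i$ is the level on the cell $I_i=(t_{i-1},t_i]$. Each level is the conditional mean of its cell, and each finite border is the midpoint of the adjacent levels. Thus the error $\varepsilon_b(x)=x-Q_b(x)$ has mean zero on every cell, $\varepsilon_b^2$ is continuous, and $\mathbb E[x\varepsilon_b(x)]=D_b$.

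**The estimator and its known bias bound.** Let
$$\hat\rho_{b_1,b_2}=\frac1k\sum_{i=1}^kQ_{b_1}(x_i)Q_{b_2}(y_i),\qquad R_{b_1,b_2}(\rho)=\mathbb E\hat\rho_{b_1,b_2}-(1-D_{b_1})(1-D_{b_2})\rho .$$
The remainder $R_{b_1,b_2}$ is odd and continuous on $[-1,1]$. Expanding the product gives
$$R_{b_1,b_2}(\rho)=\mathbb E[\varepsilon_{b_1}(x)\varepsilon_{b_2}(y)]-D_{b_1}D_{b_2}\rho.\tag{1}$$
Using a Hermite expansion, Li and Li [7, Theorem 4] proved
$$|R_{b_1,b_2}(\rho)|\le\sqrt{D_{b_1}D_{b_2}(1-D_{b_1})(1-D_{b_2})}\,|\rho|^3.\tag{2}$$
Their Theorem 5 adds that $R_{b,b}(\rho)\ge0$ for $\rho\ge0$. We know of no later improvement of (2).

**High-resolution results.** Viswanathan and Zamir [13] showed, under regularity conditions, that the errors of fine quantizers become uncorrelated. Closest to our question, Ang, Kim and Pilanci [1] study companding quantizers for matrix multiplication. They bound the expectation in (1) by Cauchy-Schwarz, and they state product-order bounds for mixed error terms under integrability hypotheses. We show that for Gaussian LM quantizers, the product order in (1) holds exactly when $|\rho|<1/2$. The transition at $1/\sqrt3$ in [1] concerns a different object, the shape of an optimal point density.

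The cells of optimal quantizers are described on compact sets in [2], with applications to smooth and piecewise smooth test functions in [6]. The growth of the quantizer's support is studied in [9, 11]. We need estimates that hold for every $b$ and reach the last cell, so we derive them directly.

## 3 Unequal Precision: The Finer Quantizer Controls the Bias

**Theorem 1.** *For all $1\le b_1\le b_2$ and $\rho\in[-1,1]$,*
$$|R_{b_1,b_2}(\rho)|\le(1-D_{b_1})D_{b_2}\min\{|\rho|,\,8|\rho|^3\}.\tag{3}$$
*Equality holds at $\rho=\pm1$ if $b_1=1$ or $b_1=b_2$. Moreover, for $|\rho|<1/2$,*
$$|R_{b_1,b_2}(\rho)|\le\frac{125\,D_{b_1}D_{b_2}|\rho|^3}{(1-4\rho^2)^{3/2}}.\tag{4}$$

**Remark.** The coefficient in (2) is the geometric mean of $(1-D_{b_1})D_{b_2}$ and $(1-D_{b_2})D_{b_1}$. The coefficient in (3) is their minimum. The gain is of order $2^{b_2-b_1}$, uniformly in $\rho$. When the bit widths are close, (2) can still be smaller than (3) for some $\rho$. In that regime the improvement in order comes from (4) and Section 4.

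**Corollary 1.** *The debiased estimator recommended in [7] satisfies*
$$\left|\frac{\mathbb E\hat\rho_{b_1,b_2}}{(1-D_{b_1})(1-D_{b_2})}-\rho\right|\le\frac{D_{b_2}}{1-D_{b_2}}\,|\rho|.$$

This bound does not involve $b_1$. For $(b_1,b_2)=(1,4)$, it gives the exact worst-case bias, about $0.0096$, whereas (2) gives $0.074$.

The main tool is the integrated error
$$K_b(x)=\int_x^\infty\varepsilon_b(u)\phi(u)\,du,\qquad h_b=\frac{K_b}{D_b\psi}.$$
The function $K_b$ is even and nonnegative. It vanishes at the borders, and on each cell it peaks at the level. On a cell, $K_b/\phi$ is the classical Stein kernel of the truncated normal law. It is bounded, since $K_b\le\phi$ beyond $T_b$. Integration by parts gives
$$\mathbb E[\varepsilon_b(x)f(x)]=\int K_bf',\qquad\int_{I_i}K_b=\int_{I_i}\varepsilon_b^2\phi,\qquad\int h_b\psi=1,\tag{5}$$
for smooth $f$ with $f'$ of polynomial growth.

**Lemma 1.** *(Envelope) For every $b\ge1$, we have $0\le h_b\le2$. Also, $h_b(x)\le Ce^{-(x^2-T_b^2)_+/4}$ for an absolute constant $C$.*

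## 4 High Precision: Exact Asymptotics and a Phase Transition

By oddness, it suffices to fix $\rho\in(0,1)$. Define $\sigma,v>0$ and $\kappa,\theta$ by
$$\sigma^2=1+2\rho^2,\qquad v^2=\frac{3(1-\rho^2)}{\sigma^2},\qquad\kappa=\frac{3\rho}{\sigma^2},\qquad\theta=\frac{\kappa^2-1}{v^2}=\frac{4\rho^2-1}{3\sigma^2}.$$
We first refine only one side. The order $D_{b_2}$ in (3) then turns out to be exact for every $b_1$ and every such $\rho$.

**Theorem 2.** *(One fine quantizer) For fixed $b_1$,*
$$\lim_{b_2\to\infty}\frac{R_{b_1,b_2}(\rho)}{D_{b_2}}=\rho\Big(1-D_{b_1}-\int\phi_\sigma\,dQ_{b_1}\Big)>0.$$
*For $b_1=1$, the limit is $\frac2\pi\rho\,[1-(1+2\rho^2)^{-1/2}]$.*

To refine both sides, we need the shape of $Q_b$ near its last border. Set $\alpha_0=1$, $u_0=0$ and $u_{-1}=\infty$. Define $\alpha_{l+1}\in(0,\alpha_l)$ and $u_{l+1}$ by
$$\int_{-\alpha_{l+1}}^{\alpha_l}ue^{-u}du=0,\qquad u_{l+1}=u_l-\alpha_l-\alpha_{l+1}.\tag{6}$$
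This is the known recursion for optimal quantizers of the exponential law [10, 3]. Let $q(u)=u_l+\alpha_l$ on $(u_l,u_{l-1}]$, and put
$$\Gamma=\lim_{l\to\infty}\alpha_l^2e^{-2u_l/3},\qquad h_*(u)=\frac3\Gamma e^{u/3}\int_u^\infty(w-q(w))e^{-w}dw,\qquad L(s)=s\int_{\mathbb R}h_*(u)e^{su}du.$$

**Lemma 2.** *(Profile) We have $u_l\to-\infty$ and $1\le\Gamma<\infty$. With $L(0)=1$, the function $L$ is positive and continuous on $[0,1/3]$. As $b\to\infty$, with $T=T_b$:*

*(a) There are $c_b\to1$ such that $\int_x^{x'}h_b=c_b(x'-x)+O(1/T)$, uniformly for $-T\le x\le x'\le T$.*

*(b) $h_b(T+u/T)\to h_*(u)$ for every $u\in\mathbb R$.*

*(c) $T^{-2}e^{-T^2/3}\sim\sqrt3D_b/\Gamma$. In particular, $T_b^2\sim6b\ln2$, and $T_b$ is eventually increasing.*

**Theorem 3.** *(Two fine quantizers) Along any sequence with $b_2\ge b_1\to\infty$,*
$$\frac{R_{b_1,b_2}(\rho)}{D_{b_1}D_{b_2}}\sim\begin{cases}\rho\,[(1-4\rho^2)^{-3/2}-1],&0<\rho<\frac12,\\[4pt]\dfrac{2\,T_{b_1}^3}{81\sqrt\pi},&\rho=\frac12,\\[8pt]\dfrac{2p\,L(s_1)L(s_2)}{\sqrt{6\pi}\,\sigma s_1}\;T_{b_1}e^{\theta T_{b_1}^2/2}\,\Phi\Big(\dfrac{T_{b_2}-\kappa T_{b_1}}v\Big),&\frac12<\rho<1.\end{cases}$$
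*In the last case,*
$$r=\min\Big\{\frac{T_{b_2}}{T_{b_1}},\kappa\Big\},\quad s_1=\frac{\kappa r-1}{v^2},\quad s_2=\frac{\kappa/r-1}{v^2},\quad p=\frac{\rho^2(r-\rho)(1-\rho r)}{(1-\rho^2)^2},$$
*and the leading fraction stays between two positive constants that depend only on $\rho$.*

**Corollary 2.** *As $b\to\infty$, with constants depending on $\rho$,*
$$R_{b,b}(\rho)\asymp\begin{cases}D_b^2,&0<\rho<\frac12,\\ D_b^2\,b^{3/2},&\rho=\frac12,\\ D_b^{3/(1+\rho)}\,b^{-(2\rho-1)/(1+\rho)},&\frac12<\rho<1.\end{cases}$$
*If $\frac12<\rho<1$, $b_1\to\infty$ and $b_2\ge1.13\,b_1$, then*
$$R_{b_1,b_2}(\rho)\asymp D_{b_2}\,D_{b_1}^{3/(2+4\rho^2)}\,b_1^{(1-\rho^2)/(1+2\rho^2)}.$$

**Remark.** Cauchy-Schwarz in the series (12) below gives $R_{b_1,b_2}^2\le R_{b_1,b_1}R_{b_2,b_2}$. Hence $|R_{b_1,b_2}(\rho)|\le C_\rho(D_{b_1}D_{b_2})^{3/4}$ for all bit widths. At every fixed $0<|\rho|<1$, the bound (2) is therefore too large by a factor exponential in $b_1+b_2$. This includes the symmetric case.

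## 5 Conclusion

The bias left after rescaling an asymmetric LM estimator is bounded in terms of the finer quantizer alone. At high resolution, it has the order of the product of the distortions when $|\rho|<1/2$. For larger fixed similarities, it is governed by the outer cells of the coarser quantizer. Theorem 1 is uniform in $\rho$, while Theorems 2 and 3 keep $\rho$ fixed. We do not describe the windows in which $|\rho|$ approaches $1/2$ or $1$ as the bit widths grow. The constants $8$ and $125$ are not optimized.

---

## A Proofs of Section 3: Unequal Precision

We drop the subscript $b$ when only one quantizer is involved. For $0\le i\le n-1$, put
$$a_i=\mu_{i+1}-t_i,\qquad J_i=\frac{a_i^2\phi(t_i)}{\psi(t_i)}=\sqrt3\,a_i^2e^{-t_i^2/3}.$$
The midpoint condition gives $a_i=t_i-\mu_i$ for $i\ge1$.

**Lemma A1.** *We have $a_i\mu_{i+1}\le1$ and $a_i^2\le2/\pi$. The sequence $a_i$ is increasing, and $J_i$ is nonincreasing.*

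*Proof.* Let $\ell(s)=\mathbb E[x\mid x>s]$. Then
$$0<\mathrm{Var}(x\mid x>s)=1-\ell(s)(\ell(s)-s)=1-\ell'(s).$$
So $\ell(s)-s$ decreases from $\ell(0)=\sqrt{2/\pi}$. Since $\mu_{i+1}\le\ell(t_i)$, the first two claims follow.

Let the finite cell $I_i$ have half-width $d$. Put $z=(t_i^2-t_{i-1}^2)/4$, which is $d$ times the midpoint of the cell. The centroid condition gives $a_{i-1}=d(1-\eta)$ and $a_i=d(1+\eta)$, where
$$\eta=\frac{\int_0^1u\sinh(zu)\,e^{-d^2u^2/2}du}{\int_0^1\cosh(zu)\,e^{-d^2u^2/2}du}>0.\tag{7}$$
Since $u\tanh(zu)$ increases and $e^{-d^2u^2/2}$ decreases, Chebyshev's integral inequality with weight $\cosh(zu)$ gives $\eta\le\coth z-1/z$.

Next, $\coth z-1/z\le\tanh(z/3)$. With $w=2z/3$, this is equivalent to $3w\le2\sinh w+\tanh w$. The latter holds because $2\cosh w+\cosh^{-2}w\ge3$ by AM-GM.

Therefore $a_i/a_{i-1}\le e^{2z/3}$, and $J_i/J_{i-1}=(a_i/a_{i-1})^2e^{-4z/3}\le1$. ∎

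**Lemma A2.** $J_0\le2\sqrt3\,D$.

*Proof.* Let $m=2\sqrt{2/\pi}$, and for $x\ge0$ define
$$g(x)=1-m\int_0^\infty\!\!\int_0^1(1-w)u^2e^{-xuw-u^2/2}\,dw\,du.$$
This function is bounded and concave, and $g(0)=0$. Evaluating the integrals gives $x^2g\phi=(x^2-mx+2)\phi-m(1-\Phi)$. Differentiating this identity yields
$$g'+2g/x-xg=m-x.$$

By concavity, the slope of $g$ between $x$ and $Q(x)>0$ is at most $g(x)/x$. Since $\varepsilon$ has mean zero on each cell,
$$\int_0^\infty\varepsilon g\phi=\int_0^\infty\varepsilon\,(g-g\circ Q)\phi\le\int_0^\infty\varepsilon^2\frac gx\phi.$$
As $\varepsilon^2$ is continuous and piecewise smooth, it follows that
$$0=\int_0^\infty(\varepsilon^2g\phi)'=\int_0^\infty[2\varepsilon g+\varepsilon^2(g'-xg)]\phi\le\int_0^\infty\varepsilon^2(m-x)\phi.$$
Finally, integrating $(\varepsilon^2\phi)'=2\varepsilon\phi-x\varepsilon^2\phi$ gives $a_0^2\phi(0)=\int_0^\infty x\varepsilon^2\phi\le mD/2$. Divide by $\psi(0)=1/\sqrt{6\pi}$. ∎

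### A.1 Proof of Lemma 1

Fix a cell $I_i$, possibly the unbounded one. Write $\mu=\mu_i$, $A=a_{i-1}t_{i-1}$ and $B=a_{i-1}^2/2$. From $K(\mu)=\int_{t_{i-1}}^\mu(\mu-u)\phi(u)du$ we obtain
$$\frac{K(\mu)}{\psi(\mu)}=J_{i-1}F(A,B),\qquad F(A,B)=\int_0^1(1-w)e^{A(1/3-w)+B(1/3-w^2)}dw.$$
By Lemma A1, $(A,B)$ lies in the polygon given by $A\ge0$, $0\le B\le1/3$ and $A+2B\le1$. Since $F$ is convex, its maximum there is at a vertex. We have $F(0,0)=1/2$ and $F(1,0)=e^{-2/3}$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$,
$$F(0,\tfrac13)\le e^{1/9}\big(\tfrac12-\tfrac1{36}+\tfrac1{540}\big),\qquad F(\tfrac13,\tfrac13)\le e^{2/9}\big(\tfrac12-\tfrac1{12}+\tfrac{13}{1080}\big).$$
All four values are below $0.536$. Lemmas A1 and A2 now give
$$h(\mu)\le0.536\cdot2\sqrt3.\tag{8}$$

For $x\le\mu$ in the cell, $h(x)\le h(\mu)$, because $K$ increases and $\psi$ decreases there.

For $x>\mu$ in the cell, put $\zeta=(x^2-\mu^2)/2$. Substitute $w=(u^2-\mu^2)/2$ in $K(x)=\int_x^{t_i}(u-\mu)\phi(u)du$. This shows that $K(x)/K(\mu)$ is the probability of $\{w>\zeta\}$ under a density on $w>0$ proportional to
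$$we^{-w}\cdot\frac{\mathbf 1\{u<t_i\}}{u(u+\mu)}.$$
The second factor is nonincreasing in $w$. So this probability is at most the corresponding one for the density $we^{-w}$, namely $(1+\zeta)e^{-\zeta}$. Hence
$$h(x)\le h(\mu)(1+\zeta)e^{-2\zeta/3}\le\tfrac32e^{-1/3}h(\mu).\tag{9}$$
By (8), $h(x)\le1.075\cdot0.536\cdot3.465<2$.

On the last cell, $(\mu^2-T^2)/2\le a_{n-1}\mu\le1$. The first inequality in (9) therefore also gives the tail bound. ∎

### A.2 Proof of Theorem 1 and Corollary 1

By oddness and continuity, we may assume $0<\rho<1$ when proving the inequalities.

**The linear bound.** Let $G(y)=\mathbb E[Q_{b_1}(x)\mid y]$. Since $\mathbb E[Q_{b_1}(x)y]=(1-D_{b_1})\rho$, (5) gives
$$R_{b_1,b_2}(\rho)=D_{b_2}\Big[(1-D_{b_1})\rho-\int h_{b_2}G'\psi\Big].\tag{10}$$
Here $G'(y)=\rho\int\phi_{\sqrt{1-\rho^2}}(t-\rho y)\,dQ_{b_1}(t)\ge0$. Let $X\sim N(0,\sigma^2)$, where $\sigma^2=1+2\rho^2$. Gaussian convolution and integration by parts give
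$$\int G'\psi=\rho\int\phi_\sigma\,dQ_{b_1}=\rho\Big(1-\frac{\mathbb E[\varepsilon_{b_1}(X)^2]+\mathbb E[Q_{b_1}(X)\varepsilon_{b_1}(X)]}{\sigma^2}\Big).$$
The first expectation is at least $\sigma^2D_{b_1}$, the optimal distortion for $X$. The second is positive. Indeed, $\phi_\sigma/\phi$ increases strictly with $|x|$, so the conditional mean of each cell moves outward. Thus
$$0\le\int G'\psi=\rho\int\phi_\sigma\,dQ_{b_1}<(1-D_{b_1})\rho.\tag{11}$$
Inserting $0\le h_{b_2}\le2$ in (10) proves $|R_{b_1,b_2}(\rho)|\le(1-D_{b_1})D_{b_2}\rho$. Corollary 1 follows by division.

If $b_1=1$ or $b_1=b_2$, then $Q_{b_1}$ is constant on the cells of $Q_{b_2}$. Hence $\mathbb E[Q_{b_1}(x)\varepsilon_{b_2}(x)]=0$, and $R_{b_1,b_2}(1)=(1-D_{b_1})D_{b_2}$.

**The cubic bound.** As in [7], we use the probabilists' Hermite polynomials $H_l$. Put $\gamma_{b,l}=(l!)^{-1/2}\int H_lh_b\psi$. Then $\gamma_{b,0}=1$, and the odd coefficients vanish. Mehler's formula, (1), (5) and $H_{l+1}'=(l+1)H_l$ give
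$$R_{b_1,b_2}(\rho)=D_{b_1}D_{b_2}\sum_{l\ge2}(l+1)\gamma_{b_1,l}\gamma_{b_2,l}\,\rho^{l+1}.\tag{12}$$
Parseval's identity for $\varepsilon_b$ gives $\sum_{l\ge2}(l+1)\gamma_{b,l}^2=(1-D_b)/D_b$.

Now apply Mehler's formula to $h_b\psi/\phi$, which lies between $0$ and $2e^{x^2/3}/\sqrt3$. For a standard normal pair $(x,y)$ with correlation $\tau\in[0,1/2)$, we get
$$\sum_{l\ge0}\gamma_{b,l}^2\tau^l\le\frac43\,\mathbb Ee^{(x^2+y^2)/3}=\frac4{\sqrt{1-4\tau^2}}.\tag{13}$$

For $\rho^2\ge1/8$, the linear bound already implies (3). For $\rho^2\le1/8$, take $\tau=2/5$. Then $(l+1)(\rho^2/\tau)^l\le3(\rho^2/\tau)^2$ for all $l\ge2$, so
$$\sum_{l\ge2}(l+1)\gamma_{b_2,l}^2\rho^{2l}\le\frac{75}4\rho^4\Big(\frac{20}3-1\Big)\le107\rho^4.$$
Cauchy-Schwarz in (12) gives $R_{b_1,b_2}^2\le107\,D_{b_1}(1-D_{b_1})D_{b_2}^2\rho^6$. Since $D_{b_1}\le1-2/\pi$, we have $107D_{b_1}/(1-D_{b_1})<64$. This proves (3).

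**The product bound.** Let $\delta=4\rho^2<1$ and $w=(2+\delta)/3$. Put $\beta_j=4^{-j}|\gamma_{b_1,2j}\gamma_{b_2,2j}|$. By (13) and Cauchy-Schwarz, $\sum_j\beta_jw^j\le4/\sqrt{1-w}$. For $j\ge1$,
$$(2j+1)(\delta/w)^j\le3\sum_{i\ge1}(\delta/w)^i=\frac{3\delta}{w-\delta}.$$
Therefore (12) gives
$$\frac{|R_{b_1,b_2}(\rho)|}{D_{b_1}D_{b_2}}\le\frac{12\rho\delta}{(w-\delta)\sqrt{1-w}}=\frac{72\sqrt3\,\rho^3}{(1-4\rho^2)^{3/2}},$$
which implies (4). ∎

## B Proofs of Section 4: High Precision

We say that uniformly bounded functions converge *weakly* if their integrals over every bounded interval converge. Their integrals against every $L^1$ function then converge as well. The same holds in the plane, with rectangles in place of intervals.

### B.1 Proof of Lemma 2 and Theorem 2

Since $(1-\Phi(T))\mathrm{Var}(x\mid x>T)\le D_b\to0$, we have $T\to\infty$. In this subsection, $c$ and $C$ denote positive absolute constants.

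**Part (a).** For a finite cell $I_i$, use $d$, $z=z_i$ and $\eta$ from Lemma A1. We have $d^2\le z$ and $a_it_i/4\le z\le a_it_i\le1$. So (7) gives $\eta\ge cz$ and $\eta=z/3+O(z^2)$. Also $\eta\le\tanh(1/3)$. Consequently,
$$\ln\frac{J_{i-1}}{J_i}=\frac{4z}3-4\operatorname{artanh}\eta=O(z_i^2),\qquad a_i-a_{i-1}=2d\eta\ge c|I_i|z_i.$$
The second estimate implies $a_it_i-a_{i-1}t_{i-1}\ge t_i(a_i-a_{i-1})\ge cz_i^2$. Summing these telescoping bounds gives
$$0\le\ln\frac{J_0}{J_i}\le Ca_it_i,\qquad\sum_{i<n}|I_i|z_i\le Ca_{n-1}\le\frac CT.\tag{14}$$

On $I_i$, both $\phi$ and $\psi$ vary by factors $1+O(z_i)$, and $a_{i-1}=a_i(1+O(z_i))$. By (5) and (14),
$$\int_{I_i}h_b=\frac{\phi(t_i)}{D_b\psi(t_i)}\cdot\frac{a_{i-1}^3+a_i^3}3\,(1+O(z_i))=c_b|I_i|(1+O(z_i)),\qquad c_b:=\frac{J_0}{3D_b}.$$
The numbers $c_b$ are bounded by Lemma A2. Sum over the cells contained in $[x,x']$ and use (14). At most two partial cells remain, each of length at most $2/T$. This proves the estimate in (a).

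It follows that $h_b-c_b\to0$ weakly. Since $\int h_b\psi=1$, we conclude that $c_b\to1$.

**Theorem 2.** We now know that $h_{b_2}\to1$ weakly. The theorem follows from (10) and (11). For $b_1=1$, the measure $dQ_1$ is a point mass $2\sqrt{2/\pi}$ at zero.

**Parts (b) and (c).** We claim that, for each fixed $l$,
$$Ta_{n-1-l}\to\alpha_l,\qquad T(t_{n-1-l}-T)\to u_l.\tag{15}$$
For $l=0$, this is the Mills ratio expansion $\ell(T)-T\sim1/T$. Suppose it holds for $l$. The next cell to the left has level $\mu\sim T$, and its centroid condition reads
$$\int_{-Ta_{n-2-l}}^{Ta_{n-1-l}}u\,e^{-u\mu/T-u^2/(2T^2)}du=0.$$
The lower endpoint is bounded because $a_i$ increases. Every limit point of $Ta_{n-2-l}$ therefore solves the first equation of (6), whose nonnegative solution is unique. This proves (15) by induction.

The sequence $\alpha_l$ decreases to a limit $\alpha$ with $\int_{-\alpha}^\alpha ue^{-u}du=0$, so $\alpha=0$. By (15),
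$$J_{n-1-l}/J_{n-1}\to\Gamma_l:=\alpha_l^2e^{-2u_l/3}.$$
Lemma A1 and (14) show that $\Gamma_l$ is nondecreasing and bounded, with $\Gamma_0=1$. Thus $\Gamma$ exists, and $\alpha_l\to0$ forces $u_l\to-\infty$.

By (14), every limit point of $J_0/J_{n-1}$ lies in $[\Gamma_l,\Gamma_le^{C\alpha_l}]$ for every $l$. Hence
$$\frac{\phi(T)}{T^2\psi(T)}\sim J_{n-1}\sim\frac{J_0}\Gamma\sim\frac{3D_b}\Gamma.\tag{16}$$
This is the first claim in (c). The others follow from $D_b\sim\frac{\sqrt3\pi}24^{-b}$.

For (b), put $q_b(w)=T(Q_b(T+w/T)-T)$. Then
$$h_b(T+u/T)=\frac{\phi(T)\,e^{u/3+u^2/(6T^2)}}{D_bT^2\psi(T)}\int_u^\infty(w-q_b(w))e^{-w-w^2/(2T^2)}dw.$$
By (15), the functions $q_b$ are uniformly bounded on $[u,\infty)$ and converge to $q$ almost everywhere. Dominated convergence and (16) give (b).

Finally, Lemma 1 gives $0\le h_*(u)\le Ce^{-u_+/2}$. Parts (a) and (b) give $\int_{-U}^0h_*=U+O(1)$. So $L$ is positive and continuous on $(0,1/3]$, and integration by parts gives $L(s)=1+O(s)$. ∎

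### B.2 A Laplace estimate at the last border

**Lemma B1.** *Let $b\to\infty$ and $T=T_b$. Suppose $s=s(b)\in(0,1/3]$ satisfies $\lambda=sT\to\infty$. Let $\nu_b$ be the measure on $[0,\infty)$ with density $\lambda h_b(x)e^{s(x^2-T^2)/2}$. Then $\nu_b$ has mass $L(s)+o(1)$, and $\int(x-T)^2d\nu_b\to0$.*

*Proof.* Substitute $x=T+\zeta/\lambda$. The density in $\zeta$ is
$$h_b(T+\zeta/\lambda)\,e^{\zeta+\zeta^2/(2\lambda T)},\qquad\zeta\ge-\lambda T.$$
It is at most $Ce^{-|\zeta|/2}$. For $x\le T$, this follows from $x^2-T^2\le T(x-T)$. For $x\ge T$, it follows from Lemma 1 and $s/2-1/4\le-s/4$. This proves the second claim.

For the mass, pass to a subsequence with $s\to s_0$. If $s_0>0$, substitute $u=\zeta/s$. Lemma 2(b) and dominated convergence give the limit $L(s_0)$.

If $s_0=0$, then $h_b(T+\zeta/\lambda)\to\mathbf 1\{\zeta<0\}$ weakly. For $\zeta<0$, this is Lemma 2(a), whose error becomes $O(\lambda/T)=O(s)$. For $\zeta>0$, it is Lemma 1. The mass therefore tends to $\int_{-\infty}^0e^\zeta d\zeta=L(0)$. ∎

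### B.3 Proof of Theorem 3 and Corollary 2

Write $T=T_{b_1}$ and $T'=T_{b_2}$. By Lemma 2(c), we may assume $T\le T'$. Constants may now depend on $\rho$.

The density of $(x,y)$ is $\phi(x)\phi(y)M(x,y)$, where
$$M(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Big(-\frac{\rho^2x^2-2\rho xy+\rho^2y^2}{2(1-\rho^2)}\Big).$$
Its mixed derivative is $\partial_x\partial_yM=MP$, with
$$P(x,y)=\frac\rho{1-\rho^2}+\frac{\rho^2(y-\rho x)(x-\rho y)}{(1-\rho^2)^2}.$$
Integrate by parts in both variables in (1). The boundary terms vanish and the integrals converge absolutely, because $K_b/\phi$ is bounded. We obtain
$$\frac{R_{b_1,b_2}(\rho)}{D_{b_1}D_{b_2}}+\rho=\iint h_{b_1}(x)h_{b_2}(y)\,W(x,y)P(x,y)\,dx\,dy,\tag{17}$$
where completing the square gives
$$W=\psi(x)\psi(y)M=\frac{e^{-(x^2-2\kappa xy+y^2)/(2v^2)}}{\sqrt{6\pi}\,\sigma\cdot\sqrt{2\pi}\,v}=\frac{e^{\theta x^2/2}\,\phi_v(y-\kappa x)}{\sqrt{6\pi}\,\sigma}.\tag{18}$$
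The three cases correspond to the sign of $\theta$.

**Case $\rho<1/2$.** Here $\theta<0$, so $WP$ is integrable. Since $h_{b_1}(x)h_{b_2}(y)\to1$ weakly, (17) tends to $\iint WP$. Integrating first in $y$,
$$\iint WP=\frac1{\sqrt{6\pi}\,\sigma}\int e^{\theta x^2/2}\Big(\frac\rho{\sigma^2}+\frac{2\rho^3x^2}{\sigma^4}\Big)dx=\frac\rho{(1-4\rho^2)^{3/2}}.$$

**Case $\rho=1/2$.** Here $\theta=0$, $\kappa=1$ and $P(x,x+w)=x^2/9+O((1+|x|)(1+w^2))$. By Lemma 1, (17) equals
$$\frac1{27\sqrt\pi}\int x^2h_{b_1}(x)\,(h_{b_2}*\phi_v)(x)\,dx+O(T^2).$$
The region $|x|>T-\sqrt T$ contributes $O(T^{5/2})$, again by Lemma 1.

On the remaining interval, $h_{b_2}*\phi_v\to1$ uniformly. Indeed, by Lemma 2(a), the translates of $h_{b_2}$ by any sequence of points of this interval tend weakly to $1$. Lemma 2(a) and integration by parts also show that the integral of $x^2h_{b_1}$ over the interval is $(1+o(1))\,2T^3/3$. This gives the stated equivalent.

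**Case $\rho>1/2$.** Now $1<\kappa<1/\rho$ and $1\le r\le\kappa$. Hence $p$ is bounded above and away from zero, and
$$0\le s_2\le\frac{\kappa-1}{v^2}\le s_1\le\theta<\frac13.$$
Together with Lemma 2, this proves the claim about the leading fraction.

By (18), the quadrants with $xy<0$ contribute $O(1)$ to (17). The other two quadrants contribute equally. We split the exponent as
$$-\frac{x^2-2\kappa xy+y^2}{2v^2}=\frac{s_1x^2}2+\frac{s_2y^2}2-\frac{\kappa(y-rx)^2}{2rv^2}.$$
Set $\omega=(T'-\kappa T)/v$ and $\lambda=s_2T'=(-\omega)_+/v$. Then $s_1T^2+s_2T'^2=\theta T^2-\lambda^2v^2$. So (17) equals
$$\frac{2\,e^{(\theta T^2-\lambda^2v^2)/2}}{\sqrt{6\pi}\,\sigma\cdot\sqrt{2\pi}\,v}\;\mathcal I+O(1),\tag{19}$$
where
$$\mathcal I=\int_0^\infty\!\!\int_0^\infty f_1(x)f_2(y)\,e^{-\kappa(y-rx)^2/(2rv^2)}P(x,y)\,dy\,dx,$$
$$f_1(x)=h_{b_1}(x)e^{s_1(x^2-T^2)/2},\qquad f_2(y)=h_{b_2}(y)e^{s_2(y^2-T'^2)/2}.$$
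Lemma 1 shows that $f_2$ is uniformly bounded. With $\xi=x-T$ and $\chi=y-rT$, we have $y-rx=\chi-r\xi$ and
$$P(x,y)/T^2=p+O\big((1+\xi^2+\chi^2)/T\big).\tag{20}$$
We claim that
$$\mathcal I\sim\frac{pT\,L(s_1)L(s_2)}{s_1}\,\sqrt{2\pi}\,v\,e^{\lambda^2v^2/2}\,\Phi(\omega).\tag{21}$$
It suffices to prove this along subsequences on which $r$ converges and $\omega\to\omega_0\in[-\infty,\infty]$.

*Suppose $\omega_0=-\infty$.* Then $rT=T'$ eventually, and $\lambda\to\infty$. Lemma B1 applies in both variables. The two measures concentrate at $\xi=\chi=0$, where the bounded Gaussian factor equals $1$. With (20), this gives
$$\mathcal I\sim pT^2\cdot\frac{L(s_1)}{s_1T}\cdot\frac{L(s_2)}\lambda.$$
Since $\omega=-\lambda v$, the Mills ratio gives $1/\lambda\sim\sqrt{2\pi}\,v\,e^{\lambda^2v^2/2}\Phi(\omega)$. This proves (21).

*Suppose $\omega_0>-\infty$.* Then $\lambda\to\lambda_0=(-\omega_0)_+/v$, $s_2\to0$ and $r\to\kappa$. Whether $r<\kappa$ or $r=\kappa$, we have
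$$f_2(rT+\chi)=h_{b_2}(rT+\chi)\,e^{\lambda\chi+s_2\chi^2/2},\qquad T'-rT=v\omega_+.$$
By Lemmas 1 and 2(a), $h_{b_2}(rT+\chi)\to\mathbf 1\{\chi<v(\omega_0)_+\}$ weakly.

Consider the integral over $y$ in $\mathcal I$, without the factor $f_1(x)$, divided by $pT^2$. By (20) and the boundedness of $f_2$, its absolute value is at most $C(1+\xi^2)$. Along any sequence with $\xi\to0$, it converges to
$$\int_{-\infty}^{v(\omega_0)_+}e^{\lambda_0\chi-\chi^2/(2v^2)}d\chi=\sqrt{2\pi}\,v\,e^{\lambda_0^2v^2/2}\,\Phi(\omega_0)>0.$$
Now apply Lemma B1 in $x$, and note that $L(s_2)\to1$. This proves (21) in the second case.

In both cases $\mathcal I$ is bounded away from zero, because $\lambda=O(T)$. The exponential in (19) is at least $e^{s_1T^2/2}\to\infty$. Hence the $O(1)$ term in (19) and the term $\rho$ in (17) are negligible. Substituting (21) into (19) completes the proof of Theorem 3.

**Corollary 2.** By Lemma 2(c), $e^{T^2/3}\asymp(b_1D_{b_1})^{-1}$ and $T^2\asymp b_1$. The cases $\rho\le1/2$ are immediate, so let $\rho>1/2$.

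If $b_1=b_2$, the Mills ratio gives $Te^{\theta T^2/2}\Phi(\omega)\asymp e^{(\kappa-1)T^2/v^2}$. Here $(\kappa-1)/v^2=(2\rho-1)/(3+3\rho)$, which yields the stated order.

If $b_2\ge1.13\,b_1$, then $\Phi(\omega)\to1$, because $\kappa^2\le9/8<1.13$. The stated order follows from $\theta=2/3-1/\sigma^2$. ∎
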